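# Universality of Domain-Adversarial Training and the Cost of Running It in Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can imitate $L$ updates of a domain adversarial neural network (DANN) with $2L$ layers, but the size needed to reproduce the trained classifier has been unknown. We prove that DANN is a universal dynamical system. With one tanh neuron and any sufficiently small learning rate $\eta$, a finite dataset makes it iterate any prescribed bounded continuous map forever, with a prescribed error per iteration. We then show that the least width at which a depth-$\ell$ ReLU Transformer reproduces bounded, unprojected runs of DANN is $\exp\Theta(\eta L/\ell)$, for depths from a constant up to order $\sqrt{\eta L}$. If the activation is only assumed to be $C^4$, the worst-case optimal size is $\exp\Theta(L)$, however deep the Transformer is.

## 1 Introduction

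Unsupervised domain adaptation uses labeled source data and unlabeled target data to learn a classifier for the target domain. A standard method is DANN (Ganin et al., 2016), which trains a feature extractor against a domain discriminator by reversing a gradient.

Building on Bai et al. (2023), Hataya, Matsui and Imaizumi (2024) showed that Transformers can run this method in context. For a two-layer network with a $C^4$ activation, their Theorem 2 gives a Transformer with $2L$ layers and width $\tilde O(\varepsilon^{-2})$ that performs each of $L$ updates with error $\varepsilon$. Their Corollary 1 states that the final prediction has error $L\varepsilon$. Whether fewer layers would do, and how the errors accumulate, both depend on how complicated DANN training can be.

Earlier work does not settle either question. Learning in zero-sum games can cycle or show sensitive dependence (Flokas et al., 2019; Cheung & Piliouras, 2019). Closest to our first result, Andrade et al. (2021) showed that replicator dynamics in suitable matrix games approximate arbitrary flows. For DANN, however, the network and the losses are prescribed, and the game can be shaped only through the data. On the Transformer side, Gatmiry et al. (2024) proved a depth lower bound for in-context regression with unrestricted ReLU attention, which is logarithmic in the condition number. Roy & Karmakar (2026) proved a logarithmic bound for executing one structure-learning update exactly.

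This paper makes three contributions.

1. We prove that DANN with one hidden neuron can be programmed by its dataset to iterate any bounded continuous map (Theorem 1). One dataset works for all sufficiently small learning rates, so the effect does not come from discretization.
2. We determine the depth–width trade-off of in-context DANN for tanh networks (Theorems 2 and 3). The lower bound is unconditional and allows arbitrary real weights. For polynomial width and the token dimension used by Hataya et al., it shows that their depth is optimal up to a factor $O(\log L)$.
3. We construct a $C^4$ activation for which Transformers of every depth need size exponential in $L$ (Theorem 4). The error bound $L\varepsilon$ therefore cannot hold at polynomial size under the original smoothness assumption.

Several of our tools have a history. Iterating a map with a clock and two registers goes back to Branicky (1995); here the clock and the registers must all arise from a single minimax objective. Counting oscillations to bound depth is due to Telgarsky (2016), and Chatziafratis et al. (2020) connected it to chaos. Localized Taylor approximation, and lower bounds from bump functions and VC dimension, follow Yarotsky (2017). Our pipelining is modeled on on-line arithmetic (Trivedi & Ercegovac, 1977).

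## 2 Preliminary

### 2.1 Domain-Adversarial Training

**Setup.** The source sample $\mathcal D_S$ has $n$ pairs in $\mathbb R^d\times\{0,1\}$, the target sample $\mathcal D_T$ has $n'$ points in $\mathbb R^d$, and $N=n+n'$. The label classifier and the discriminator are

$$\Lambda(x)=\sum_{k=1}^K w_k\,r(u_k^\top x),\qquad \Delta(x)=\sum_{k=1}^K v_k\,r(u_k^\top x).$$

We read these outputs as logits, so the sigmoid cross entropy is

$$\gamma(z,y)=\log(1+e^z)-yz=(\tfrac12-y)z+\log\bigl(2\cosh(z/2)\bigr).\tag{1}$$

The two losses are

$$\mathcal L=\frac1n\sum_{\mathcal D_S}\gamma(\Lambda(x),y),\qquad \Omega=\frac1n\sum_{\mathcal D_S}\gamma(\Delta(x),0)+\frac1{n'}\sum_{\mathcal D_T}\gamma(\Delta(x),1).$$

**Updates.** Let $\Pi$ be the projection onto $\mathcal W=\{\max_k\|u_k\|\le B_u,\ \|w\|\le B_w,\ \|v\|\le B_v\}$. One update is

$$(u,w,v)\leftarrow\Pi\bigl((u,w,v)+\eta Y\bigr),\qquad Y=-\bigl(\nabla_u(\mathcal L-\lambda\Omega),\ \nabla_w\mathcal L,\ \lambda\nabla_v\Omega\bigr).$$

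We write $\hat f_L$ for $\Lambda(x_*)$ after $L$ updates, where $x_*$ is the query, and put $T=\eta L$. The $l$th iterate is placed at time $\eta l$, and we interpolate linearly in between.

A run is *free* if the projection never changes the weights. Free runs are the runs of the original, unprojected DANN that stay in $\mathcal W$. When $K=1$, the symbols $u_1,\dots,u_d$ denote the coordinates of the single vector $u$.

### 2.2 In-context Learning

**Transformer.** We use the architecture of Hataya et al. Each of $\ell$ layers applies to $H\in\mathbb R^{D\times(N+1)}$ the two blocks

$$H\mapsto H+\frac1{N+1}\sum_{j=1}^M V_jH\,\sigma\bigl((Q_jH)^\top K_jH\bigr),\qquad H\mapsto H+W_2\,\sigma(W_1H),$$

where $\sigma$ is the ReLU. The *width* $W$ is the maximum of $M$, $D$ and the hidden dimension of the second block. No bound is imposed on the parameters.

**Input and output.** Each input column contains one sample point or the query, its label if it has one, fixed flags, a constant $1$, and zero padding. The output is a fixed entry of the last column. We allow an arbitrary fixed positional encoding to be added to the input. The lower bounds hold for every such encoding, including zero, and the upper bounds use a one-hot encoding.

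Constants may depend on $K,d,n,n',\lambda,r,\mathcal W$ and a bound on the data. They do not depend on $L$, $\ell$ or $W$.

## 3 Approximating Dynamical Systems by DANN

This section shows that a dataset can serve as a program. Below, $P>0$ is an absolute constant, the period of the van der Pol oscillator.

**Theorem 1.** *Let $K=1$ and $r=\tanh$. Fix $\lambda,B_u,B_w,B_v>0$, a bounded continuous map $F:\mathbb R^m\to\mathbb R^m$, a point $a_0\in\mathbb R^m$, and $\varepsilon\in(0,1)$. There exist source and target samples in dimension $d=2m+1$, initial weights, and constants $\alpha,\alpha',\eta_0,w_{\min}>0$ with the following property.*

*For $s\in\mathbb R^m$ with $\|s\|\le1$, append $(0,-\alpha s,0)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$ to the target sample. Run DANN with any $\eta\le\eta_0$, and put $a(t)=\alpha'(u_2(t),\dots,u_{m+1}(t))$. Then:*

*(i) The run is free, and $w(t)\ge w_{\min}$ for all $t$.*

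*(ii) There are times $0=t_0<t_1<\cdots$ with $|t_{k+1}-t_k-P|\le P/2$ such that the points $a_k=a(t_k)$ start at the given $a_0$, depend continuously on $s$, and satisfy*

$$\|a_{k+1}-F(a_k)-s\|\le\varepsilon\qquad\text{for all }k\ge0.$$

*(iii) On $[t_k,t_{k+1}]$, the point $a(t)$ stays within $\varepsilon$ of the convex hull of $a_k$, $F(a_k)$ and $F(a_k)+s$.*

At $s=0$, training iterates $F$. Since $F$ may be a Transformer layer with clipped output, this is a converse to the simulation of Hataya et al., with the same notion of error per step.

Gradient reversal is essential. Without it, the update is projected gradient descent on $\mathcal L+\lambda\Omega$. For small $\eta$, the squared step lengths then sum to $O(\eta)$, so the weights travel only $O(\sqrt T)$ in time $T$. They could not even follow an orbit of period two at a steady pace.

### Proof Outline

The first coordinate of $u$ and the discriminator weight $v$ form a clock. The other coordinates of $u$ form two registers $z=(a,b)\in\mathbb R^m\times\mathbb R^m$. Appendix A.1 contains the details.

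**Step 1: A map from four gradient flows.** Gradient forces are reciprocal, so reading a register disturbs it. We therefore read weakly, amplify, write back weakly, and erase.

**Lemma 1.** *Let $F$ be a polynomial map and $A>0$. For $\rho\in(0,1)$, put*

$$U_1=\rho\,b^\top(F(a)-a),\quad U_2=\log(1/\rho)\|b\|^2,\quad U_3=\rho\,a^\top b,\quad U_4=-2\log(1/\rho)\|b\|^2.$$

*Start from $(a^0,b^0)$ with $\|a^0\|\le A$ and $\|b^0\|\le\rho^2$, and follow $\dot z=\nabla U_i(z)$ for unit time, for $i=1,\dots,4$ in turn. As $\rho\to0$, uniformly in the starting point, $a$ stays within $O(\rho)$ of the segment $[a^0,F(a^0)]$, and the endpoint is $(F(a^0)+O(\rho),\,O(\rho^3))$.*

**Step 2: A clock from the adversary.** One maximizing variable sustains a stable oscillation, which triggers the four flows once per period.

**Lemma 2.** *Given $F,a_0,\varepsilon$ as in Theorem 1, there are smooth functions $V,G$ on $\mathbb R^d$, a compact set $\mathcal K\subset\{(u,v):u_1\ge1\}$, a starting point in $\mathcal K$, and $\mu,\beta,\delta>0$ with the following property. Put $G_s(u)=G(u)+\mu\beta\,(0,s,0)^\top u$.*

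*Consider paths from the starting point, one for each $\|s\|\le1$, that are piecewise $C^1$ in $t$ and jointly continuous in $(t,s)$. Suppose that each satisfies*

$$\dot u=-\nabla V(u)+v\nabla G_s(u),\qquad \dot v=-G_s(u)\tag{2}$$

*up to an error of norm $\delta$ until it first leaves $\mathcal K$. Then no path leaves $\mathcal K$, and $a=\mu^{-1}(u_2,\dots,u_{m+1})$ satisfies (ii) and (iii).*

**Step 3: Potentials from data.** At small weights, the source sample and the target sample each encode an arbitrary odd polynomial.

**Lemma 3.** *For every $d$ and $q$ there is $J_0$ such that the following holds for $J\ge J_0$, $n=2J+4$ and $n'=J+1$. Let $h,g$ be odd polynomials of degree at most $q$. For $\zeta>0$ there are a source sample of size $n$ and a target sample of size $J$ such that, after a target point $x_\circ$ is appended,*

$$\zeta^{-1}Y(\zeta u,\zeta w,\zeta v)\ \longrightarrow\ \Bigl(-w\nabla h+\lambda v\nabla g_\circ,\ \ -h-\frac wn,\ \ -\lambda g_\circ-\frac{\lambda v}n\Bigr)$$

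*as $\zeta\to0$, where $g_\circ(u)=g(u)-x_\circ^\top u/(2n')$. The convergence is uniform on compact sets of $(u,w,v,x_\circ)$ with $u_1\ge1$.*

We finish by choosing $h$ so that $w$ remains almost constant, which reduces this field to (2).

## 4 Optimal Size of In-Context DANN

### 4.1 Lower Bound for tanh Networks

We now program DANN so that moving one unlabeled point flips the predicted label exponentially often.

**Theorem 2.** *Let $K=1$, $d=3$ and $r=\tanh$, and fix $\lambda,B_u,B_w,B_v>0$. There are initial weights, constants $\eta_0,T_0,\varepsilon_0,c>0$, and inputs indexed by $s\in[-1,1]$ that differ only in one coordinate of one target point, such that the following holds whenever $\eta\le\eta_0$ and $T=\eta L\ge T_0$.*

*All the runs are free. There are more than $2^T$ increasing values of $s$ at which $\hat f_L$ alternates in sign and $|\hat f_L|>\varepsilon_0$. Every Transformer whose output has the same signs at these values satisfies*

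$$\ell\cdot\min\{\ell+\log W,\ D\log W\}\ \ge\ cT.\tag{3}$$

In particular, (3) holds for every Transformer with error at most $\varepsilon_0$. The construction of Hataya et al. has a token dimension $D$ independent of $L$. For such Transformers, at fixed $\eta$ and polynomial width, (3) gives $\ell=\Omega(L/\log L)$.

#### Proof Outline

**Step 1: Folding the input.** We apply Theorem 1 to a map that folds an interval over itself many times and has two absorbing half-lines.

**Step 2: Counting sign changes.** The following bound then gives (3). Both steps are proved in Appendix A.2.

**Lemma 4.** *If the input matrix is affine in a real variable $s$, the output alternates in sign at most $\exp\bigl(C\ell\min\{\ell+\log W,\,D\log W\}\bigr)$ times, where $C$ depends only on $N$.*

### 4.2 Matching Upper Bound

The next result attains the lower bound and controls the error of the final prediction.

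**Theorem 3.** *Let $r$ be real analytic on $\mathbb R$. Fix $K,d,n,n',\lambda,\mathcal W$, initial weights, and a bound on the data and the query. There is $C$ such that, for all $\eta\le1$, $L\ge1$, $\varepsilon\in(0,1)$ and $\ell\ge C$, some Transformer of depth $\ell$ with*

$$\log W\le C\Bigl(\frac{T+\log(1/\varepsilon)}{\ell}+\log\ell\Bigr)$$

*outputs $\hat f_L$ within $\varepsilon$ on every input whose run is free.*

Thus depth $O(T/\log T)$ suffices at polynomial width and fixed accuracy. The cost depends on the training time $\eta L$, however many updates that time contains.

When $\ell^2\le cT/2$, inequality (3) gives $\log W\ge cT/(2\ell)$, and the term $\log\ell$ in Theorem 3 is $O(T/\ell)$. The two theorems therefore meet.

**Corollary 1.** *Fix the setting of Theorem 2, a data bound that covers its inputs, and $\varepsilon\in(0,\varepsilon_0]$ with $\varepsilon<1$. Let $W^*(\ell)$ be the least width of a depth-$\ell$ Transformer with error at most $\varepsilon$ on all free runs. There are $C,c'>0$ such that, uniformly in $\eta\le\eta_0$,*

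$$\log W^*(\ell)=\Theta(\eta L/\ell)\qquad\text{for }C\le\ell\le c'\sqrt{\eta L}.$$

#### Proof Outline

**Step 1: Circuits.** A *circuit* has affine gates of any fan-in, ReLU gates, and products of two numbers.

**Lemma 5.** *A circuit in the data with $Z$ gates, counting its inputs, and depth $k$ is computed exactly by a Transformer of depth $k+1$ and width $O(Z)$.*

**Step 2: Blocks.** We split training into $k=\Theta(\ell)$ blocks and tabulate local Taylor expansions of each block. Evaluating them one after another at full precision would take depth $O(k\log k)$.

**Step 3: Pipelining.** Each block instead evaluates its expansions early, on a state known to half the required precision. It applies one linear correction when the precise state arrives. This brings the depth to $O(k)$; see Appendix A.3.

### 4.3 Activations with Four Derivatives

Analyticity cannot be replaced by the $C^4$ assumption of Hataya et al. Under that assumption, a lookup table is optimal up to the constant in the exponent.

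**Theorem 4.** *Fix $\eta\in(0,1]$. Let $K=1$, $d=2$, $(n,n')=(2,1)$, $\lambda=1$ and $(B_u,B_w,B_v)=(10,1,1)$. There are a $C^4$ activation, initial weights, and $c>0$ such that, for all large $L$, every Transformer that outputs $\hat f_L$ within $1/5$ for all data and queries of norm at most $8$ has*

$$\max\{\ell,W\}\ge2^{cL}.$$

*This also holds for softmax attention. Conversely, in any fixed setting with a $C^2$ activation, constant depth and $\log W=O(1+T+\log(1/\varepsilon))$ suffice for error $\varepsilon$ on all runs, free or not.*

Corollary 1 of Hataya et al., applied with $\varepsilon=1/(5L)$, gives error $1/5$ with $2L$ layers and width $\tilde O(L^2)$. By Theorem 4, this is false unless the hidden constants grow exponentially with $L$. Their guarantee for individual updates is not affected.

#### Proof Outline

**Step 1: Storing bits.** We store $2^j$ bits in the activation as bumps of height about $4^{-5j}$.

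**Step 2: Reading a bit.** Training starts at a saddle, and the target point selects one bump. If the bump is absent, the weights never move. If it is present, they escape within $O(j)$ updates.

**Step 3: Counting.** Small Transformers cannot represent every table of $2^j$ bits. Appendix A.4 gives the estimates.

## 5 Conclusion and Discussion

One neuron trained against a domain discriminator can iterate any bounded continuous map. As a result, shortening an in-context implementation of DANN has an exact price: in the range of Corollary 1, the logarithm of the width is proportional to the training time handled per layer. With only four derivatives, no amount of depth gives polynomial size in the worst case.

**Limitations.** The datasets are constructed, and we make no claim about typical training runs. The margin $\varepsilon_0$ is independent of $L$ and $\eta$ but small, and distinguishing the hard inputs takes order $T$ bits. Theorem 3 uses positional encodings and large weights, and it covers only free runs. At polynomial width with unrestricted token dimension, the optimal depth lies between orders $\sqrt T$ and $T/\log T$. We do not close this gap.

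## A Proofs

### A.1 Universality

**Proof of Lemma 1.** Put $f(a)=F(a)-a$. The first flow is $\dot a=\rho\,Df(a)^\top b$, $\dot b=\rho f(a)$. While $\|a\|\le A+1$, we have $b=O(\rho)$ and hence $a=a^0+O(\rho^2)$. For small $\rho$ this holds for the whole unit of time, and the flow ends with $b=\rho f(a^0)+O(\rho^2)$.

The second flow multiplies $b$ by $\rho^{-2}$, giving $b=f(a^0)/\rho+O(1)$. Along the third flow, the first register equals

$$a\cosh\rho t+b\sinh\rho t=a^0+tf(a^0)+O(\rho),$$

and the second remains $O(1/\rho)$. The fourth flow multiplies $b$ by $\rho^4$. ∎

**Proof of Lemma 2.**

**Step 1 (The clock).** Consider the shifted van der Pol system

$$\dot\xi=(v-\bar v)+\xi-\xi^3,\qquad\dot v=-\xi.\tag{4}$$

Its first-return map $\pi$ on the half-line $\{\xi=0,\ v>\bar v\}$ is well defined, continuous and increasing, and all orbits of $\pi$ converge to one fixed point $v_+$ (Hirsch et al., 2013, §12.3). Hence $\pi$ maps every small closed interval centered at $v_+$ into its interior.

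Let $(\xi^\circ(t),v^\circ(t))$ be the periodic solution starting at $(0,v_+)$, and let $P$ be its period. Choose the shift $\bar v$ so that $v^\circ>0$, and put $\beta=1/\int_0^Pv^\circ\,dt$.

The cycle crosses $\xi=0$ twice per period, transversally. For small $\kappa$, it therefore meets the strip $0\le\xi\le\xi^\circ(\kappa)$ in two arcs. The upper arc is $0\le t\le\kappa$, on which $\dot\xi^\circ>0$. The lower arc is a graph $v=\phi(\xi)$, and we extend $\phi$ smoothly to $\mathbb R$.

**Step 2 (One period).** Put $A=\sup\|F\|+\|a_0\|+2$. Apply Lemma 1 to a polynomial map within $\varepsilon/8$ of $F$ on the ball of radius $A$. Fix $\rho$ so that the errors in $a$ in that lemma are at most $\varepsilon/8$ and the final $b$ has norm at most $\rho^2/4$.

Choose smooth functions $\chi_1,\dots,\chi_4\ge0$, each of integral $1$, with disjoint supports arranged in this order in $(0,\kappa)$. Define the smooth function $\Psi$ by

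$$\Psi(\xi^\circ(t),z)=\frac{\sum_i\chi_i(t)U_i(z)}{v^\circ(t)-\phi(\xi^\circ(t))}\quad(0\le t\le\kappa),$$

and by $\Psi=0$ for all other $\xi$. Let the clock drive the registers through

$$\dot z=(v-\phi(\xi))\nabla_z\Psi(\xi,z)+\beta v\,(s,0).\tag{5}$$

The first term vanishes on the lower arc. Along one period of the cycle, (5) is thus

$$\dot z=\sum_i\chi_i(t)\nabla U_i(z)+\beta v^\circ(t)(s,0).$$

Without the last term, this equation runs the four flows of Lemma 1 during $[0,\kappa]$. On that interval the last term has integral $O(\kappa)$, whereas $\int\sum_i\chi_i=4$. By Grönwall's inequality it displaces the solution by $O(\kappa)$, with a constant independent of $\kappa$. During $[\kappa,P]$, the register $b$ is constant and $a$ moves monotonically by $(1-O(\kappa))s$.

We can therefore fix $\kappa$ so that, whenever $\|a(0)\|\le A$ and $\|b(0)\|\le\rho^2$,

$$\|a(P)-F(a(0))-s\|\le\tfrac12\varepsilon,\qquad\|b(P)\|\le\tfrac12\rho^2,\qquad\sup_{t\le P}\operatorname{dist}(a(t),\mathcal H)\le\tfrac12\varepsilon.\tag{6}$$

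Here $\mathcal H$ is the convex hull of $a(0)$, $F(a(0))$ and $F(a(0))+s$. In particular, $\|a(P)\|<A$, so the solution continues for further periods.

**Step 3 (Stability).** Choose $0<\tau<P/2$ with $\dot\xi^\circ>0$ on $I=[P-\tau,P+\tau]$, and put

$$\Sigma=\{\xi=0,\ |v-v_+|\le\theta,\ \|a\|\le A,\ \|b\|\le\rho^2\}.$$

By continuous dependence and compactness, we can fix $\theta>0$ so that every solution of (4)–(5) from $\Sigma$ has three properties:

- It exists on $[0,P+\tau]$ and has $\dot\xi>0$ on $I$.
- Its clock first returns to the half-line at an interior time of $I$.
- It satisfies (6) with that time in place of $P$ and with $\frac34$ in place of $\frac12$.

By Step 1 and the choice of $A$, it returns to $\Sigma$ with all three inequalities defining $\Sigma$ strict. The slack is uniform over $\Sigma$ and $\|s\|\le1$, again by compactness.

Let $\mathcal K'$ be a closed ball containing the unit neighborhood of all these solution segments. Suppose a path from $\Sigma$ satisfies (4)–(5) up to error $\delta'$ until it leaves $\mathcal K'$. By Grönwall's inequality, its position and velocity are within $O(\delta')$ of those of the exact solution on $[0,P+\tau]$.

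Fix $\delta'$ small. The path then stays inside $\mathcal K'$ on this interval, and its coordinate $\xi$ is strictly increasing on $I$ with a unique zero $t_1$ there. At $t_1$ the path lies in $\Sigma$, and (6) holds with $t_1$ in place of $P$ and $1$ in place of $\frac12$.

Start at $(\xi,v,a,b)=(0,v_+,a_0,0)$ and repeat this argument to obtain all the $t_k$. For a jointly continuous family of paths, each $t_k$ is continuous in $s$, by induction and the uniqueness of the zero. This gives (ii) and (iii).

**Step 4 (A single objective).** Put $u=(\xi+\xi_0,\mu z)$, with $\xi_0$ chosen so that $u_1\ge1$ on $\mathcal K'$. Let $\mathcal K$ be the image of $\mathcal K'$. Define

$$G=\xi+\mu^2\Psi,\qquad V=\frac{\xi^4}4-\frac{\xi^2}2+\bar v\xi+\mu^2\phi(\xi)\Psi.$$

Then

$$-V+vG_s=(v-\bar v)\xi+\frac{\xi^2}2-\frac{\xi^4}4+\mu^2\bigl[(v-\phi(\xi))\Psi+\beta v\,s^\top a\bigr].$$

System (2) gives $\dot z=\mu^{-2}\nabla_z(-V+vG_s)$, which is exactly (5). It also gives (4) up to $O(\mu^2)$ on $\mathcal K'$. Choose $\mu\le1$ so that this error is at most $\delta'/2$, and take $\delta=\mu\delta'/2$. ∎

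**Proof of Lemma 3.** Consider a monomial $u_{i_1}\cdots u_{i_k}$ with $k$ odd. For $\iota\in\{\pm1\}^k$, put $x_\iota=\theta\,\iota_1\cdots\iota_k\sum_j\iota_je_{i_j}$. Since tanh is odd, Taylor expansion gives

$$\sum_\iota\tanh(x_\iota^\top u)=(2\theta)^k\tanh^{(k)}(0)\,u_{i_1}\cdots u_{i_k}+O(|\theta|^{k+2})$$

in $C^1$ on bounded sets. Terms of lower degree cancel in the sum over $\iota$. Every odd derivative of tanh at $0$ is nonzero, being a tangent number up to sign. A real $\theta$ can therefore make the leading coefficient equal to $\zeta$ times any given number.

Treat each monomial in this way and pad with zero vectors. For $J\ge J_0(d,q)$ and every odd polynomial $f$ of degree at most $q$, we obtain a list $X_\zeta(f)$ of $J$ points, all tending to $0$, such that

$$\zeta^{-1}\sum_{x\in X_\zeta(f)}\tanh(x^\top u)\to f(u)\quad\text{in }C^1\text{ on bounded sets}.$$

For each $x$ in $X_\zeta(nh)$, and for $x=\pm e_1/\zeta$, put $(x/\zeta,0)$ and $(-x/\zeta,1)$ into the source sample. For each $x$ in $X_\zeta(-2n'g)$, put $x/\zeta$ into the target sample.

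Evaluate the losses at $\zeta(u,w,v)$ using (1). The points $\pm e_1/\zeta$ cancel in the linear part of $\mathcal L$. The entire source sample cancels in the linear part of $\Omega$.

For the remaining part, use $\log\cosh(z/2)=z^2/8+O(z^4)$. On compact subsets of $\{u_1\ge1\}$, four source features tend to $\pm1$ in $C^1$, and all other features tend to $0$ in $C^1$. Consequently,

$$\frac{\mathcal L-\log2}{\zeta^2}\to w\,h(u)+\frac{w^2}{2n},\qquad\frac{\Omega-2\log2}{\zeta^2}\to v\,g_\circ(u)+\frac{v^2}{2n}$$

in $C^1$. Differentiating proves the lemma. ∎

**Proof of Theorem 1.** Take the objects of Lemma 2. On a compact subset of $\{u_1\ge1\}$, odd polynomials approximate every smooth function in $C^1$. To see this, cut the function off inside $\{u_1>0\}$, extend it oddly, approximate it by a polynomial in $C^1$ on a ball, and take the odd part.

Let $\delta_1\in(0,\frac14]$ be a constant to be chosen. Take $C\ge(\sup_{\mathcal K}|V|+1)/\delta_1$. Choose odd polynomials $p$ and $\hat G$ within $\delta_1$ of $V-C$ and $G$, respectively, in $C^1$ on $\mathcal K$. Then $|p/C+1|\le\delta_1$.

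Choose $J$ large enough for the degrees of these polynomials and for $\lambda/n\le\delta_1$. Apply Lemma 3 with

$$w_0=\sqrt{nC},\qquad h=p/w_0,\qquad g=\hat G/\lambda,\qquad\alpha=2n'\mu\beta/\lambda,\qquad x_\circ=(0,-\alpha s,0).$$

Write the actual weights as $\zeta(u,w_0\omega,v)$, and put $\hat G_s=\hat G+G_s-G$. The limiting field becomes

$$\dot u=-\omega\nabla p+v\nabla\hat G_s,\qquad\dot\omega=-\frac{\omega+p/C}{n},\qquad\dot v=-\hat G_s-\frac{\lambda v}n.$$

Let $\mathcal E=\{(u,v)\in\mathcal K,\ |\omega-1|\le2\delta_1\}$. Fix $\zeta$ so small that the true field is within $\delta_1/n$ of the limit on $\mathcal E$, and that the corresponding actual weights lie in the interior of $\mathcal W$. For small $\eta$, an update from $\mathcal E$ does not activate the projection, and it satisfies

$$|\omega^+-1|\le(1-\eta/n)|\omega-1|+2\eta\delta_1/n\le2\delta_1.$$

Start at $\omega=1$ and at the starting point of Lemma 2. The bound on $\omega$ persists until $(u,v)$ leaves $\mathcal K$.

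On $\mathcal E$, the $(u,v)$ components of the true field differ from (2) by $O(\delta_1)$, with a constant depending only on $V,G,\mathcal K$. Choose $\delta_1$ to make this difference at most $\delta/2$. Then choose $\eta_0$ so that linear interpolation adds an error of at most $\delta/2$.

The interpolated paths are jointly continuous in $(t,s)$, so Lemma 2 applies. The theorem follows with $\alpha'=1/(\mu\zeta)$ and $w_{\min}=\zeta w_0/2$. ∎

### A.2 Lower Bound for tanh Networks

**Proof of Lemma 4.** Each block has at most $R=W(N+1)^2$ ReLUs. Once their signs are fixed, an attention block at most triples the degree in $s$, and a feed-forward block does not increase it. All pre-activations and the output are thus piecewise polynomials of degree at most $3^\ell$. We count the possible output polynomials in two ways.

First, a block cuts each existing interval of $s$ at no more than $R3^\ell$ points. There are therefore at most $(1+R3^\ell)^{2\ell}$ output polynomials.

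Second, the pre-activations of a block have degree at most $2$ in the $S=D(N+1)\le R$ entries of its input. We use Warren's bound in the form given by Goldberg & Jerrum (1995): $R\ge S$ polynomials of degree at most $q$ in $S$ variables have at most $(8eqR/S)^S$ sign patterns. The whole Transformer thus has at most $(16eR)^{2\ell S}$ patterns, and each determines one output polynomial.

Given points at which the output alternates in sign, choose a positive level below its absolute values there and different from every constant output polynomial. By continuity, the output attains this level between each consecutive pair of points. Each polynomial attains it at most $3^\ell$ times. Multiplying either count by $3^\ell$ gives the result. ∎

**Proof of Theorem 2.** Put $Q=\lceil2^{4P}\rceil$. Choose a continuous $F:\mathbb R\to[-4,4]$ with $F(0)=0$ and $F(a)=4\operatorname{sign}(a)$ for $|a|\ge2$, which takes the values $\pm4$ alternately at $Q+1$ points of $(0,\frac12]$. Apply Theorem 1 with $a_0=0$ and $\varepsilon=\frac14$.

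Call an interval of $s$ a *$k$-crossing* if $a_k\le-\frac12$ at one end and $a_k\ge\frac12$ at the other. Since $|a_1-s|\le\frac14$, the interval $[-1,1]$ is a $1$-crossing.

On a $k$-crossing, the intermediate value theorem gives $Q+1$ values of $s$, in monotone order, at which $a_k$ equals the chosen points. At these values $a_{k+1}$ alternates in sign, and $|a_{k+1}|\ge4-1-\frac14>2$. Every $k$-crossing therefore contains $Q$ intervals with disjoint interiors that are $(k+1)$-crossings. By induction, for $k\ge2$ there are $Q^{k-1}+1$ increasing values of $s$ at which $a_k$ is alternately at least $2$ and at most $-2$.

If $a_k\ge2$, then $a_{k+1}\ge2$, and the convex hull in (iii) lies in $[2,\infty)$. Hence $a(t)\ge\frac74$ for all $t\ge t_k$. The negative case is symmetric.

For $T\ge T_0=8P$, take $k=\lfloor T/(2P)\rfloor$. Then $t_k\le T$ and $Q^{k-1}\ge2^T$. The query $x_*=\alpha'e_2$ gives $\hat f_L=w(T)\tanh a(T)$, which proves the alternation with $\varepsilon_0=w_{\min}/2$. Lemma 4 yields (3). ∎

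### A.3 Matching Upper Bound

**Proof of Lemma 5.** Give each gate its own token coordinate. In the first layer, the $j$th head uses the one-hot encoding to attend only to column $j$. It copies that column's data into the corresponding input gates of every column.

From then on, the gate coordinates agree across columns. Two heads compute $xy=\sigma(x)y-\sigma(-x)y$, and feed-forward blocks compute affine and ReLU gates. One layer thus evaluates one level of the circuit. ∎

**Proof of Theorem 3.**

**Step 1 (Analytic blocks).** Collect the data, the query and the weights into a state $Z\in\mathbb R^S$. Here $S$ is a constant, and the states of free runs lie in a fixed compact convex set. For some $r_0\in(0,1]$, the field $Y$ and the readout extend to bounded holomorphic functions on the complex $r_0$-neighborhood of this set, with Lipschitz constant $C_0$.

Split the updates into $k$ blocks of at most $\lceil L/k\rceil$ updates each. Let $\Phi_1,\dots,\Phi_k$ be the unprojected block maps, and let $\Phi_{k+1}$ be the readout. For a free run, write $Z_j=\Phi_j(Z_{j-1})$.

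Each update expands distances by at most $1+\eta C_0$. Hence $\Phi_j$ is holomorphic and uniformly bounded on the complex ball about $Z_{j-1}$ of radius

$$R=r_0e^{-C_0(T/k+1)}.$$

Put $\Gamma=C_1R^{-2}\varepsilon^{-1/k}$ with $C_1$ large. By Cauchy's estimates, $\Phi_j$ and its first two derivatives have norm at most $\Gamma/4$ on the ball of radius $R/2$.

**Step 2 (Tables).** Take a grid of mesh $1/\Gamma$ and its partition of unity by products of hat functions. Keep the grid points within $(1+\sqrt S)/\Gamma$ of the state $Z_{j-1}$ of some free run. For $i\ge1$, use this partition to combine the Taylor polynomials of degree $2i+3$ of $\Phi_j$ at these points. Call the result $\hat\Phi_{j,i}$. Define $\hat\Phi'_{j,i}$ in the same way from the derivative $D\Phi_j$.

For large $C_1$, the bounds of Step 1 hold within $R/4$ of each kept grid point, and

$$\frac{\sqrt S/\Gamma}{R/4}\le\Gamma^{-1/2}\le\frac12.$$

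Summing the Taylor tails shows that both approximations have error at most $\Gamma^{-i}/4$ at every real point within $1/\Gamma$ of such a state $Z_{j-1}$. They are circuits of size $(i\Gamma)^{O(1)}$ and depth $O(\log(i+1))$.

**Step 3 (Pipeline).** For $0\le j\le k+1$ and $1\le i\le2k+1-j$, we construct $Z_{j,i}$ with $\|Z_{j,i}-Z_j\|\le\Gamma^{-i}$. Put $Z_{0,i}=Z_0$. For $j\ge1$, put

$$y=Z_{j-1,\lceil i/2\rceil+1},\qquad Z_{j,i}=\hat\Phi_{j,i}(y)+\hat\Phi'_{j,i}(y)\,(Z_{j-1,i+1}-y).$$

Compare this with the first-order expansion of $\Phi_j(Z_{j-1})$ at $y$. There are four errors:

- The second-order remainder is at most $(\Gamma/8)\Gamma^{-i-2}$.
- Replacing $Z_{j-1}$ by $Z_{j-1,i+1}$ costs at most $(\Gamma/4)\Gamma^{-i-1}$.
- Replacing $\Phi_j$ by its table costs at most $\Gamma^{-i}/4$.
- Replacing $D\Phi_j$ by its table costs at most $\Gamma^{-i}/4$, since $\|Z_{j-1,i+1}-y\|\le1$.

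Their sum is at most $\Gamma^{-i}$, which completes the induction. In particular, $Z_{k+1,k}$ is within $\Gamma^{-k}\le\varepsilon$ of $\hat f_L$.

The depth $\tau(j,i)$ of $Z_{j,i}$ satisfies

$$\tau(j,i)\le3+\max\bigl\{\tau(j-1,i+1),\ \tau(j-1,\lceil i/2\rceil+1)+C_2\log(i+1)\bigr\}.$$

Since $\lceil i/2\rceil+C_2\log(i+1)\le i+O(1)$, induction gives $\tau(j,i)\le i+C_3j$. The circuit has depth $O(k)$ and size $(k\Gamma)^{O(1)}$. Take $k$ to be the integer part of a small constant times $\ell$, apply Lemma 5, and pad with identity layers. ∎

### A.4 Activations with Four Derivatives

**Proof of Theorem 4.**

**Step 1 (The activation).** Choose a smooth odd function $\bar r$ with $\bar r(t)=t$ on $[0,1]$, $0\le\bar r'\le1$ on $[0,2]$, $\bar r'=0$ on $[2,4]$, and $\bar r=0$ on $[5,\infty)$. Choose a smooth $\varphi$ with values in $[0,2]$, supported in $(-\frac12,\frac12)$, such that $\varphi(t)=1-t$ for $|t|\le\frac14$.

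For $j\ge1$, divide $[7-2^{1-j},7-2^{-j}]$ into $2^j$ cells of length $h_j=4^{-j}$, with centers $s_{j,i}$. Given bits $b_{j,i}$, put

$$r(t)=\bar r(t)+\sum_{j,i}b_{j,i}\,h_j^5\,\varphi\bigl((t-s_{j,i})/h_j\bigr).$$

The $j$th group of bumps has $C^4$ norm $O(h_j)$, so $r\in C^4$.

**Step 2 (Reading a bit).** Use the source sample $\{(e_2,1),(-e_2,0)\}$, the target point $(s,1)$, the query $e_2$, and the initial weights $u=e_1$, $w=v=0$. Put $j=\lfloor L/C\rfloor$ for a large constant $C=C(\eta)$, and let $s=s_{j,i}$ and $h=h_j$. We claim that, for large $L$ and all values of the other bits,

$$\hat f_L=0\ \text{ if }b_{j,i}=0,\qquad\hat f_L\ge\tfrac12\ \text{ if }b_{j,i}=1.\tag{7}$$

If $b_{j,i}=0$, all gradients vanish at the initial weights, which proves the first case.

Suppose $b_{j,i}=1$. Write $p(z)=1/(1+e^z)$, $t=su_1+u_2$ and $E=-p(vr(t))\,v\,r'(t)$. Evaluate $\bar r$ and $\bar r'$ at $u_2$. While $0\le u_2\le4$, $w\ge0$ and only $w$ is projected, the updates are

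$$
\begin{aligned}
w^+&=\min\{1,\ w+\eta\,p(w\bar r)\,\bar r\},\\
v^+&=v-\tfrac\eta2\,\bar r\tanh(v\bar r/2)+\eta\,p(vr(t))\,r(t),\\
u_2^+&=u_2+\eta\,\bar r'\bigl[p(w\bar r)\,w+\tfrac v2\tanh(v\bar r/2)\bigr]+\eta E,\\
u_1^+&=u_1+\eta sE.
\end{aligned}
$$

We show by induction that, throughout the run,

$$0\le u_2\le4,\qquad0\le w\le1,\qquad0\le v\le2Lh^5,\qquad|u_1-1|\le h^8.$$

These bounds imply $t\ge s-h/4$, and all bumps in that range have scale at most $h$. Thus $0\le r(t)\le2h^5$ and $E=O(Lh^9)$. Since $h$ is exponentially small in $L$, the terms containing $E$ contribute at most $h^8$ in total to each coordinate of $u$. This gives the bound on $u_1$.

The damping term in $v^+$ lies between $0$ and $v$, which gives the bounds on $v$. The weight $w$ is nondecreasing. If $u_2\le h/8$, then $r'(t)=-h^4$ and $E\ge0$, so $u_2$ cannot become negative. The middle term of $u_2^+$ lies in $[0,1]$ and vanishes for $u_2\ge2$, so $u_2\le4$. This completes the induction.

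The first update gives $v=\eta h^5/2$, and the second gives $u_2\ge\eta^2h^9/8$. While $u_2,w<1$, we have $p(w\bar r)\ge\frac14$ and $E\ge-u_2/20$. Each update then either sets $w=1$ or multiplies $u_2+w$ by at least $1+\eta/5$. Hence one of $u_2,w$ reaches $1$ within $C_1(\eta)j$ updates.

After that, the other increases by at least $\eta/10$ per update until it reaches $1$, because $p(2)>\frac19$. From then on, $w=1$ and $u_2\ge1-h^8$. Taking $C>C_1+1$ proves (7).

**Step 3 (Counting).** We use Theorem 8.14 of Anthony & Bartlett (1999). It states that a class of binary functions with $k$ real parameters, evaluated with $q$ arithmetic operations, exponentials and comparisons, has VC dimension $O(k^2q^2)$.

Consider the Transformers with $\max\{\ell,W\}\le Z$, with either kind of attention and with their output thresholded at $\frac14$. Pad them with zeros and count the positional encoding among the parameters. They form such a class with $k,q\le Z^{O(1)}$, so their VC dimension is at most $Z^{C_2}$ for an absolute constant $C_2$.

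For large $j$ and $Z=\lfloor2^{j/(2C_2)}\rfloor$, some pattern on the $2^j$ inputs of Step 2 is therefore not realized. Choose $(b_{j,i})_i$ to be such a pattern, separately for every large $j$. By (7), a Transformer with error at most $\frac15$ realizes it. Thus $\max\{\ell,W\}>Z$, which proves the lower bound.

**Step 4 (The converse).** For a $C^2$ activation, $Y$ is Lipschitz in the data and weights on compact sets, and $\Pi$ is nonexpansive. So $\hat f_L$ is a Lipschitz function of a fixed number of variables, with constant $e^{O(1+T)}$. Interpolation by products of hat functions on a grid of mesh $\varepsilon e^{-O(1+T)}$ has error at most $\varepsilon$ and is a circuit of constant depth. Lemma 5 completes the proof. ∎
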